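# Inference for sublinear preferential attachment networks with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a growing network observed only once is a sum over all orders in which its nodes could have arrived. We study this sum for preferential attachment with a fixed number $m\ge2$ of edges per node and kernel $k^\gamma$, $0\le\gamma\le1$. We give an algorithm that approximates the likelihood and samples the posterior history to any prescribed accuracy. It is correct on every network, and for fixed $m$ and $\gamma$ it runs in polynomial time on networks grown by the model, with probability tending to one. Some restriction on the input is necessary: for rational $\gamma<1$ with $m(1-2^{-\gamma})>1$, approximating the likelihood of an arbitrary multigraph is NP-hard.

---

To fit a growth mechanism to one snapshot of a network, or to say how old its nodes are, one has to average over the unobserved past. Cantwell, St-Onge and Young [1] showed how to count and uniformly sample the histories of a tree. This gives exact inference when all histories are equally likely. They treated nonlinear attachment kernels by reweighting, and left networks with cycles as an open problem.

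Other work can be sorted into three groups. The first gives guarantees when the posterior is uniform. It covers affine kernels on trees [2,3], and linear kernels with cycles, where histories are linear extensions of a partial order [4] and can be sampled by convex geometry [5]. The second applies Monte Carlo methods to general models [6], without polynomial bounds on their cost. The third avoids the snapshot likelihood and estimates the kernel from degree counts [7,8]. On the negative side, exact counting of orderings is hard [9], as is approximating the probability of an epidemic snapshot [10]. We know of no earlier polynomial-time guarantee, or hardness of approximation, for a nonlinear kernel on networks with cycles.

We consider the model of Ref. [11] with $m\ge2$ edges per node and kernel $f(k)=k^\gamma$. Growth starts from a root $o$ with $m$ loops. Each new node places $m$ edges one at a time, choosing each target among the older nodes with probability proportional to $f$ of its current degree. Parallel edges are allowed. We observe the undirected network $G$ on $n$ nodes, with its labels shuffled uniformly.

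Call the targets of a node its *parents*. They can be found by repeatedly deleting a non-root node of degree $m$ [4]. A *history* $H=(v_1,\dots,v_n)$ is an ordering in which parents precede children. The likelihood is $P(G)=\sum_HP(G,H)$.

**Theorem 1.** *Fix $m\ge2$ and $\gamma_0<1$. There are a constant $C$ and a randomized algorithm with the following properties for all $\gamma\in[0,\gamma_0]\cup\{1\}$.*

*(a) Given $\gamma$, $\varepsilon\in(0,1/2)$ and any $G$ with $P(G)>0$, it estimates $P(G)$ within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$. It also samples from $P(H\mid G)$ within total variation distance $\varepsilon$.*

*(b) Let $G$ be grown with the same $\gamma$. With probability tending to one as $n\to\infty$, uniformly in $\gamma$, the expected running time on $G$ is at most $(n/\varepsilon)^C$ for every $\varepsilon$.*

Here we count real arithmetic operations, including exp and log.

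**Theorem 2.** *Fix $m$ and a rational $\gamma\in(0,1)$ with $m(1-2^{-\gamma})>1$. For some $c>0$, it is NP-hard to approximate $P(G)$ within a factor $\exp(n^c)$ on all multigraphs $G$ with $P(G)>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples $P(H\mid G)$ within total variation distance $1/2$ on all such $G$.*

For example, both theorems apply to $m=4$ and $f(k)=\sqrt k$. We first describe the algorithm and prove it correct. The remaining proofs are in the Supplemental Material. Positive constants $c,C$ may change from line to line, and in the proof of Theorem 1 they depend only on $m$ and $\gamma_0$.

For a set $S$ of nodes, let $e(S,u)$ count the edges sent from $S$ to $u$, with the root sending $m$ edges to itself. Define

$$Z(S)=f(m)|S|+\sum_u\big[f(m+e(S,u))-f(m)\big].\tag{1}$$

For $S_t=\{v_1,\dots,v_t\}$, this is the total attachment weight at time $t$. Because $f$ is concave, $Z$ is submodular.

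Node $t+1$ chooses targets $u_1,\dots,u_m$ with probability $\prod_jf(d_{u_j}+r_j)$ divided by $m$ normalizers, each in $[Z(S_t),Z(S_t)+m]$. Here $d$ denotes degrees at time $t$, and $r_j$ counts earlier occurrences of $u_j$ in the list. We also use an auxiliary model $P'$ that divides instead by $Y(S_t)$, the sum of these numerators over all lists. The two models are close: Lemma 1 gives $n^{-C_1}\le P(G,H)/P'(G,H)\le n^{C_1}$.

The typical value of $Z(S_t)/t$ is $\lambda=m\alpha$, where $\alpha=2$ if $\gamma=1$, and otherwise $\alpha>0$ solves

$$\sum_{k\ge m}q_k=m,\qquad q_k=\prod_{j=m}^k\frac{f(j)}{\alpha+f(j)}.\tag{2}$$

Put $\delta_t=Z(S_t)/(\lambda t)-1$, and define

$$\Gamma(S)=\frac{Y(S)}{\lambda^m|S|^{m-1}},\qquad g(S)=\frac m\lambda Z(S)-(m-1)|S|.\tag{3}$$

Then $\Gamma(S_t)=t(1+\delta_t)^m+O(1)$, and $g(S_t)=t(1+m\delta_t)$ is its linearization. The product of the numerators over all steps does not depend on the history. Hence $P'(G,H)=c(G)\prod_{t=1}^n\Gamma(S_t)^{-1}$, where $c(G)$ can be computed from any one history.

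Next we pass to continuous time, as is common for trees [12]. Give each node an age $a_v>0$, and let $\Omega$ be the convex cone in which parents are older than their children. Sorting the ages gives a history and gaps $y_t=a_{v_t}-a_{v_{t+1}}$, with $y_n=a_{v_n}$. Set

$$U(a)=\sum_tg(S_t)y_t,\qquad V(a)=\sum_t[\Gamma(S_t)-g(S_t)]y_t.\tag{4}$$

Both functions are continuous and piecewise linear. Under the density $\nu=e^{-U-V}/W$ on $\Omega$, the history has law $P'(H\mid G)$. Given the history, the gaps are independent exponentials with rates $\Gamma(S_t)$. The normalizer is $W=P'(G)/c(G)$.

The function $U$ is the Lovász extension of the submodular function $g$, so it is convex [13]. For $m=1$ we would have $V=0$. For $m\ge2$ the term $V$ need not be convex, and we handle it by rejection. For a small constant $\eta>0$, let

$$Q(a)=e^{\eta(a_o-\log n)},\qquad K=\{a\in\bar\Omega:Q(a)\le n\},\qquad I=\int_Ke^{-U-Q}.$$

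The convex penalty $Q$ keeps the first few nodes from becoming too old. Let $A(H)=E_\nu[1_K\min(1,e^{V-Q})\mid H]$. Lemma 2 shows that $A(H)\ge A_0>0$ for every history of every sufficiently large network. Small networks are handled by enumeration.

One trial of the algorithm has three steps.

1. Draw $a$ from the log-concave density $e^{-U-Q}/I$ on $K$, and read off $H$.
2. Continue with probability $\min(1,e^{Q-V})$.
3. Output $H$ with probability $\dfrac{A_0}{A(H)}\,\dfrac{P(G,H)}{n^{C_1}P'(G,H)}$.

A trial passes step 2 with history $H$ with probability $P'(G,H)A(H)/(c(G)I)$. It therefore outputs $H$ with probability

$$\frac{A_0}{n^{C_1}c(G)I}\,P(G,H).\tag{5}$$

Repeating until success samples the posterior. Counting the trials needed for polynomially many successes estimates the success probability, which together with $I$ gives $P(G)$.

To implement this we use a result of Lovász and Vempala [14]. Suppose a polytope has polynomial diameter and contains a known ball of inverse-polynomial radius, and $F$ is convex on it with polynomial Lipschitz constant. Then $e^{-F}$ can be sampled within total variation $\varepsilon$ in time $\mathrm{poly}(n,\log(1/\varepsilon))$. It can be integrated within a factor $1\pm\varepsilon$, with probability $1-\varepsilon$, in time $\mathrm{poly}(n,1/\varepsilon)$.

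These conditions hold for $K$ and $U+Q$. The success probability is at least $A_0n^{-2C_1}W/I\ge e^{-\mathrm{poly}(n)}$, so the sampling error can be made negligible relative to it. Since $A(H)\ge A_0$, we can estimate $A(H)$ to relative accuracy $\varepsilon$ by simulating gaps, clipping the estimate at $A_0$. Finally, Eq. (5) holds for any $\lambda\in[f(m),f(2m)]$, and finding $\lambda$ to within $n^{-3}$ changes $I/W$ by a bounded factor. This proves Theorem 1(a), with expected running time $\mathrm{poly}(n,1/\varepsilon)\,I/W$.

Why should $I/W$ be small? On a typical history $\delta_t$ has order $t^{-1/2}$, so $V$ has order $\log n$. That is not enough, because the proposal could put its mass on atypical histories. To exclude this, we prove an inequality that bounds $\log(I/W)$ by an expectation under $\nu$ alone. It treats $\nabla V$ as a current to be carried along the edges to the youngest nodes, and charges the electrical energy of that flow. We then build a flow of energy $O(\log n)$ as the network grows.

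The exponent $\gamma$ need not be known.

**Corollary.** *Let $\gamma$ be drawn from a known prior on polynomially many points of $[0,\gamma_0]\cup\{1\}$, and let $G$ be grown with that $\gamma$. A polynomial-time algorithm samples the joint posterior of $(\gamma,H)$, with a total variation error whose mean over $G$ tends to zero.*

To see this, estimate the likelihood of every candidate, with $\varepsilon$ a sufficiently small inverse polynomial. Impose a sufficiently large polynomial time limit, and give weight zero to runs that exceed it. By Theorem 1(b), candidates violating the expected time bound have expected posterior mass $o(1)$. With probability $1-o(1)$, all other runs finish, and by Theorem 1(a) all finished runs are accurate. Draw $\gamma$ from the resulting posterior and then draw $H$, with the same time limit.

In summary, the full posterior of a sublinear preferential attachment network with cycles is accessible in polynomial time for typical data, even at parameters where the worst case is NP-hard. Our polynomial is large, and our bound on its degree diverges as $\gamma_0\to1$. We have not treated $\gamma\notin[0,1]$, the running time under a wrong model, or the worst case when $m(1-2^{-\gamma})\le1$.

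# Supplemental Material

## THE AUXILIARY MODEL AND THE ACCEPTANCE STEP

For $\gamma<1$, let $p_k=q_{k-1}-q_k$, with $q_{m-1}=1$. Equation (2) gives

$$f(k)p_k=\alpha q_k,\qquad\sum_kkp_k=2m,\qquad\sum_kf(k)p_k=\lambda.\tag{S1}$$

The mean degree at every time is also $2m$. By concavity, $\lambda$ and $Z(S_t)/t$ both lie in $[f(m),f(2m)]$, so $1+\delta_t\in[1/2,2]$. Write

$$\Delta_t=|\delta_t|+1/t,\qquad R_t=\Gamma(S_t)-g(S_t),\qquad R_0=0.$$

Note that $\partial V/\partial a_{v_t}=R_t-R_{t-1}$.

**Lemma 1.** *For every history, $\Gamma(S_t)=t(1+\delta_t)^m+O(1)\asymp t$, and*

$$ct\delta_t^2\le R_t\le Ct\delta_t^2+C,\qquad|R_t-R_{t-1}|\le C_0\Delta_t.$$

*The probabilities of a step at time $t$ under $P$ and $P'$ have ratio $e^{O(1/t)}$.*

*Proof.* The difference $Y-Z^m$ is the sum over lists of $B\prod_jf(d_{u_j})$, where $B=\prod_j(1+r_j/d_{u_j})^\gamma-1$. We have $0\le B\le C\sum_u1/d_u$, summed over repeated nodes $u$. Since $f(d)\le d$, this gives $0\le Y-Z^m\le Ct^{m-1}$.

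Treat the degrees as real variables. The derivative of a term with respect to $d_x$ vanishes unless $x$ is in the list. Otherwise its absolute value is at most $Cd_x^{-1}\sum_ud_u^{-1}\prod_jf(d_{u_j})$. Summing over lists gives $O(t^{m-2})$, both for $u=x$ and for $u\ne x$. The same sum bounds the terms containing a new node $x$, because then $d_x=m$. Thus one arrival changes $Y-Z^m$ by $O(t^{m-2})$.

The claims now follow from $|\delta_t-\delta_{t-1}|\le C/t$ and

$$R_t=t\big[(1+\delta_t)^m-1-m\delta_t\big]+\frac{Y-Z^m}{\lambda^mt^{m-1}}.\qquad\square$$

Multiplying the step ratios gives the bounds $n^{\pm C_1}$ used above. Each ratio has conditional mean one under $P'$, so $E'[(dP/dP')^2]\le\prod_t(1+C/t^2)\le C$. It therefore suffices to prove Theorem 1(b) under $P'$.

**Lemma 2.** *For a suitable constant $\eta>0$ and all large $n$, $A(H)\ge A_0>0$.*

*Proof.* Condition on $H$ and put $\mu=EV=\sum_tR_t/\Gamma(S_t)$. Then $c\sum\delta_t^2\le\mu\le Cn$, $\operatorname{Var}V\le C\mu$ and $\operatorname{Var}a_o\le C$. Also

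$$Ea_o\le\log n+C+C\sum_t|\delta_t|/t\le\log n+C\log(2+\mu),$$

where we split the sum at $t=1+\mu$ and apply Cauchy–Schwarz to the tail. By Chebyshev's inequality, with probability at least $1/2$,

$$a_o\le\log n+C_2\log(2+\mu)\quad\text{and}\quad V\ge\mu-C\sqrt\mu.$$

Take $\eta=1/(2C_2)$. On this event $Q\le\sqrt{2+\mu}\le n$ and $Q-V\le C$. $\square$

If $\gamma=1$, then $\delta_t=0$, so $g(S_t)=t$ and $\Gamma(S_t)\le t+C$. Hence $I\le\int_\Omega e^{-U}\le n^CW$ for every $G$. For the rest of the proof of Theorem 1 we assume $\gamma\le\gamma_0$.

## A TRANSPORT BOUND ON THE REJECTION RATE

Fix $G$. Given $a\in\Omega$, refer to nodes by their arrival times, and add a sink of age zero. A *link* is a pair $e=(u,w)$ of one of two kinds.

1. The node $w$ is the first child of $u$, or the sink if $u$ has no child.
2. The node $w$ is the second child of $u$, the youngest parent of $w$ is $u$, and $w\le2u$.

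The length $y_e=a_u-a_w$ can be reduced to zero within $\bar\Omega$ by moving one coordinate. For the first kind we lower $a_u$, and for the second we raise $a_w$. Let $a^{e,x}$ be the point at which the length has become $x$. Define

$$\rho_e=e^{y_e/4}\sup_{0\le x\le y_e}\frac{\nu(a)}{\nu(a^{e,x})},\qquad\ell_e=y_e+|a_u-\log n|+\log(2u).$$

We call $\rho_e$ the resistance of the link.

A *flow* assigns to each link a number $J_e\ge0$, depending on the history, so that outflow minus inflow equals $C_0\Delta_t$ at each node $t$. Links point forward in time, so $J_{(u,w)}\le Cu$.

**Lemma 3.** *There is a constant $c_1>0$ with the following property. Take any flow, and divide the links measurably into good and bad ones, with $J_e\rho_e\le c_1$ on good links. Then*

$$\log\frac IW\le E_\nu\Big[V+C\sum_{\rm good}J_e^2\rho_e+C\sum_{\rm bad}J_e\ell_e\Big].\tag{S2}$$

The starting point is the transport proof of the HWI inequality [15]. Since $U$ is not strictly convex, we use the boundary of $\Omega$ and the Jacobian in place of curvature.

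*Proof.* First let $T:\mathbb R^n\to K$ be any smooth map with bounded derivative. Put $\phi=T-a$, with $\phi=0$ at the sink, and $\psi_{(u,w)}=\phi_u-\phi_w$. Since $T_u\ge T_w$, we have $\psi_e\ge-y_e$.

The density $\nu$ is Lipschitz and decays exponentially, and $-\nabla U=\nabla V+\nabla\log\nu$. Integration by parts gives

$$-E_\nu\langle\nabla U,\phi\rangle=E_\nu\langle\nabla V,\phi\rangle-E_\nu\operatorname{div}\phi-\sum_{(u,w)}\int_{a_u=a_w}\psi_{(u,w)}\,\nu.\tag{S3}$$

The sum is over facets of $\Omega$, each parametrized by omitting $a_u$. Its integrands are nonnegative.

*Routing the gradient.* Decompose $J$ into paths to the sink, leaving each node along its links in proportion to $J$. The paths starting at $t$ have total mass $C_0\Delta_t$. Rescale them to have signed mass $\partial V/\partial a_t$. By Lemma 1 this does not increase their absolute mass. Along each path, $\phi_t=\sum_e\psi_e$.

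On a path of negative mass, use $-\psi_e\le y_e$ at the bad links. Stop a path of positive mass at its first bad link $(u,w)$. There, for any $B\ge1$,

$$\phi_u\le T_o-a_u\le\frac{Q(T)/B+\log B}{\eta}+|a_u-\log n|.$$

Take $B$ to be a large constant times $u^3$. Because $J_{(u,w)}\le Cu$, the coefficients of $Q(T)$ sum to at most one. Thus

$$\langle\nabla V,\phi\rangle\le\sum_{\rm good}j_e\psi_e+Q(T)+C\sum_{\rm bad}J_e\ell_e,\tag{S4}$$

where $|j_e|\le J_e$ and $j_e$ does not depend on $T$.

*Closing a link.* Fix a pair of nodes of $G$, allowing the sink, and a kind of link. Extend $j$ by zero to those $a$ for which this pair is not a good link of that kind. Freeze all coordinates except the one that moves. If $j$ is not identically zero on the resulting segment of $\Omega$, then that segment is parametrized by the length $y\in(0,\bar y)$. Define

$$h(x)=\frac1{\nu(x)}\int_x^{\bar y}j(y)\nu(y)\,dy.$$

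By Fubini's theorem,

$$\int j\psi\nu=h(0)\psi(0)\nu(0)+\int h\psi'\nu.\tag{S5}$$

For $x\le y$ we have $\nu(y)/\nu(x)\le\rho(y)e^{-y/4}$ wherever $j(y)\ne0$. Hence $|h|\le4c_1$. Cauchy–Schwarz gives $h(x)^2\nu(x)\le4e^{-x/4}\int j^2\rho\nu$, and so

$$\int h^2\nu\le16\int j^2\rho\nu.\tag{S6}$$

Integrate Eq. (S5) over the frozen coordinates, and sum over pairs and kinds. If $8c_1\le1$, the boundary terms are dominated by those in Eq. (S3). The other terms equal $E_\nu\langle M,\nabla\phi\rangle$, where

$$M=\sum\pm h\,(\mathbf e_u-\mathbf e_w)\mathbf e_z^{\mathsf T},$$

$z$ is the moving node, and the vector of the sink is zero.

If $h(a)\ne0$, then $w$ is the sink or one of the first two children of $u$ at $a$. So each row and column of $M$ receives $O(m)$ terms. For small $c_1$ it follows that $\|M\|_{\rm op}\le1/2$ and $\|M\|_F^2\le C\sum h^2$. Combining Eqs. (S3)–(S5),

$$E_\nu\big[-\langle\nabla U,\phi\rangle-Q(T)+\langle\mathrm{Id}-M,\nabla T-\mathrm{Id}\rangle\big]\le CE_\nu\sum_{\rm bad}J_e\ell_e.\tag{S7}$$

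*Choosing the map.* By the theorems of Brenier and McCann [16], there is a convex function on $\mathbb R^n$ whose gradient $T$ takes values in $K$ and pushes $\nu$ to $e^{-U-Q}/I$. The change-of-variables formula holds $\nu$-almost everywhere, with $\nabla T$ the absolutely continuous part of the Hessian. That is,

$$\log(I/W)=V(a)+U(a)-U(T)-Q(T)+\log\det\nabla T.\tag{S8}$$

Mollifications of $T$ take values in $K$, so they satisfy Eq. (S7). Their derivatives are symmetric and positive semidefinite, and converge almost everywhere to $\nabla T$. We may replace $M$ by its symmetric part. Since $\mathrm{Id}-M$ is then positive definite, Fatou's lemma extends Eq. (S7) to $T$.

Convexity gives $U(a)-U(T)\le-\langle\nabla U,\phi\rangle$. Applying $\log x\le x-1$ to the eigenvalues of $(\mathrm{Id}-M)\nabla T$ gives

$$\log\det\nabla T-\langle\mathrm{Id}-M,\nabla T-\mathrm{Id}\rangle\le-\operatorname{tr}M-\log\det(\mathrm{Id}-M)\le\|M\|_F^2.$$

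Insert both bounds in Eq. (S8), take expectations, and use Eqs. (S6) and (S7). $\square$

## TYPICAL NETWORKS

Drawing $G$ from $P'$ and then $a$ from $\nu$ is the same as running $P'$ forward and adding exponential gaps. We can therefore study Eq. (S2) in the growth process. Continue that process forever, and let $\mathcal F_t$ contain its history up to node $t$.

Call a nonnegative sequence $\xi_t$ *tame* if $E\xi_t\le C$ and

$$E\big(E[\xi_t\mid\mathcal F_s]-C\big)_+\le C(s/t)^c\qquad(s\le t).$$

Tameness is preserved by sums. It is also preserved by the averages $\sum_{j\le t}(j/t)^b\xi_j/j$ for fixed $b>0$, as one sees by splitting the sum at $j=s$.

### Fluctuations of the total weight

**Lemma 4.** *The sequence $t\Delta_t^2$ is tame, and $P'(\sqrt t\,\Delta_t>x)\le Ce^{-cx^2}$.*

*Proof.* Let $b_k=f(k+1)-f(k)$ and $\theta=b_m/\alpha$. We first show that $\theta<1/2$. The ratio $kb_k/f(k)=k[(1+1/k)^\gamma-1]$ is nondecreasing and at most $\gamma$. Let $\gamma'$ be its value at $k=m$. By Eq. (S1) and Cauchy–Schwarz,

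$$\lambda-f(m)=\sum_kb_kq_k\ge\frac{\gamma'}\alpha\sum_k\frac{f(k)^2p_k}k\ge\frac{\gamma'\lambda^2}{2m\alpha}=\frac{\gamma'\lambda}2.$$

Therefore

$$\theta=\gamma'f(m)/\lambda\le\gamma'(1-\gamma'/2)\le\gamma_0(1-\gamma_0/2)<1/2.\tag{S9}$$

Now count time in edges: $i=mt+j$ means that node $t+1$ has placed $j<m$ edges. Let $N_k$ and $N_{>k}$ count the older nodes of degree $k$ and of degree above $k$. Put $D_i(k)=N_{>k}-iq_k/m$ for $k\ge m$, and $D_i(m-1)=0$. The total weight is

$$Z=\alpha i+\langle b,D_i\rangle+O(1).$$

By Lemma 1, the degree of the next target has law $\pi_i+O(1/i)$, where $\pi_i(k)=f(k)N_k/Z$ and errors are in $\ell^1$. Hitting degree $k$ increases $N_{>k}$ by one. Using $f(k)p_k=\alpha q_k$, we obtain

$$D_{i+1}=L_iD_i-\frac{\langle b,D_i\rangle}{\alpha i}\pi_i+\xi_{i+1}+O(1/i),\tag{S10}$$

where $\xi_i$ are martingale differences of norm at most two, and

$$(L_iD)(k)=D(k)+\frac{f(k)}{\alpha i}[D(k-1)-D(k)].$$

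For $i\ge i_0$ we may replace $f$ by $\min(f,\alpha i)$ in $L_i$ and $b$. This affects only degrees larger than any present in the network, and the error is absorbed because $q_k$ decays faster than any power. Then $L_i$ is a deterministic nonnegative matrix with column sums $1+b_k/(\alpha i)\le1+\theta/i$.

Use the norm $\|D\|=\max(\sum D_+,\sum D_-)$, which is equivalent to the $\ell^1$ norm. In it, the map $D\mapsto L_iD-\langle b,D\rangle\pi_i/(\alpha i)$ has norm at most $1+\theta/i$. To check this, assume by symmetry that $\langle b,D\rangle\ge0$. The positive part of the image has mass at most $(1+\theta/i)\sum D_+$. The negative part has mass at most $\sum D_-+\langle b,D_+\rangle/(\alpha i)$.

Let $D'_{i+1}=L_iD'_i+\xi_{i+1}$ with $D'_{i_0}=0$, and put $x_i=(1+|\langle b,D'_i\rangle|)/\sqrt i$. Applying the norm bound to $D-D'$ gives

$$\frac{|Z-\alpha i|}{\sqrt i}\le Cx_i+C\sum_{i_0\le j<i}\Big(\frac ji\Big)^{1/2-\theta}\frac{x_j}j.\tag{S11}$$

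The quantity $\langle b,D'_i\rangle$ is a sum of martingale differences, the $j$th bounded by $C(i/j)^\theta$. By Eq. (S9) and Azuma's inequality, the $x_i$ are uniformly subgaussian. The terms with $j\le s$ contribute variance at most $Ci(s/i)^{1-2\theta}$, so $x_i^2$ is tame. Both properties pass through Eq. (S11), by the triangle inequality and Cauchy–Schwarz respectively. $\square$

### A flow of small energy

Sending all flow to first children would suggest an energy of order $\log^2n$, which is too large. We therefore let the flow split occasionally.

Each childless node holds a *load*, and may have a distinguished parent called its *donor*. When node $v$ arrives, we do the following.

1. Give $v$ the load $C_0\Delta_v$. Move to $v$ the whole load of each parent for which it is the first child.
2. Suppose a parent $u$ of $v$ is the donor of a childless node $w$. Then $u$ ceases to be its donor. If $(u,v)$ is a link of the second kind, divert half the load of $w$ to $v$.
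3. Let $X_v$ be the resulting load of $v$. If one parent supplied more than $X_v/2$ in step 1, make it the donor of $v$.

A diversion moves flow from $(u,w)$ to $(u,v)$. The donor supplied more than the diverted amount, so flows stay nonnegative. At time $n$, send all loads to the sink. The result is a flow with $J_{(u,w)}\le X_u$.

**Lemma 5.** *The sequence $tX_t^2$ is tame, and it is bounded in $L^{1+\sigma}$ for some $\sigma\in(0,1/(3m))$.*

*Proof.* At time $t$ put $\chi_v=(2v/t-1)_+$. For a small constant $\beta$, give a childless node $w$ with donor $u$ the weight

$$\omega_w=1-\beta^2\chi_w-\beta\chi_u,$$

with $\chi_u=0$ if there is no donor. For $p\in[2,3]$, let $\Phi_t=\sum_w\omega_wz_w^p$, where $z_w$ is the current load.

First follow one load for one step, ignoring anything that merges with it. The node $w$ is hit with probability $r/t$, where

$$m2^{-\gamma_0}-O(1/t)\le r\le C.\tag{S12}$$

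Since $m\ge2$, we have $r\ge r_0>1$ for large $t$. The donor is hit with probability at most $C/t$.

If $\chi_u>0$, a diversion has probability at least $c/t$. Indeed, it occurs when the first edge hits $u$ and the others hit nodes in $\{1,\dots,u\}$, and $u>t/2$. A diversion replaces $\omega_wz_w^p$ by at most $z_w^p/2$. The expected change, in units of $z_w^p/t$, is therefore at most

$$\beta^2(1+\chi_w)-r_0\beta^2(1-\chi_w)-r_0\beta\chi_w+(C\beta-c)1_{\chi_u>0}+O(1/t).$$

The first term comes from ageing. The next two come from moving the load to a new node with donor $w$. The fourth collects all effects of the old donor. For small $\beta$ and large $t$, the total is at most $-\beta^2(r_0-1)/2$.

Now account for merging. Let $z\ge z'$ be the two largest pieces inherited by the new node, with absent pieces set to zero. Merging and the new source add at most

$$C[z^{p-1}(z'+\Delta_t)+\Delta_t^p].$$

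This also covers the case where $z$ is at most half the total, since the total is then at most $C(z'+\Delta_t)$.

A given load contributes a piece with probability at most $C/t$, and two given loads do so with probability at most $C/t^2$. The total load is $C_0\sum_{s\le t}\Delta_s$. With $\zeta_t=\Delta_t+t^{-1}\sum_{s\le t}\Delta_s$, the expected addition is thus at most

$$C\zeta_t^p+\frac{C\zeta_t}t\sum_wz_w^{p-1}.$$

Young's inequality now gives, uniformly in $p$,

$$E[\Phi_{t+1}\mid\mathcal F_t]\le(1-c/t)\Phi_t+C\zeta_t^p.$$

Enlarging $C$ covers small $t$. We also have $E[X_{t+1}^p\mid\mathcal F_t]\le C(\Phi_t/t+\zeta_t^p)$.

By Lemma 4, $t\zeta_t^2$ is tame and $E\zeta_t^p\le Ct^{-p/2}$. Iterating with $p=2$ shows that $\Phi_t$, and hence $tX_t^2$, is tame. Iterating with $p=2+2\sigma$ and $\sigma<c$ gives $E\Phi_t\le Ct^{-\sigma}$, so $EX_t^{2+2\sigma}\le Ct^{-1-\sigma}$. $\square$

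### Proof of Theorem 1(b)

Let $u^+$ be the arrival time of the first child of $u$. By Eq. (S12),

$$P'(u^+>t\mid\mathcal F_u)\le C(u/t)^{m/2}.\tag{S13}$$

Fix a small $\eta_0>0$, and call $u$ *calm* if $\Delta_s\le\eta_0$ for all $s\ge u$. By Lemma 4 this fails with probability at most $Ce^{-cu}$.

Consider a link of the first kind leaving a calm node $u$. As $a_u$ is lowered, the derivative of $U+V$ takes the values $\Gamma(S_s)-\Gamma(S_s\setminus u)$ for $u\le s<u^+$. The sets $S_s\setminus u$ and $S_s$ are consecutive prefixes of another history, so Lemma 1 gives

$$\Gamma(S_s)-\Gamma(S_s\setminus u)\ge\frac{mf(m)}\lambda-(m-1)-C_0\Delta_s\ge1-\frac m2-C_0\eta_0.$$

Thus $\rho_e\le\exp[(m/2-3/4+C_0\eta_0)y_e]$. For a link of the second kind, $\rho_e\le e^{Cy_e}$ and $w\le2u$. The gaps have rates $s(1+O(\eta_0))$, and calmness forces $u\ge1/\eta_0$. For small $\eta_0$, both kinds therefore satisfy

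$$E[\rho_e^q\mid\mathcal F_\infty]\le C(u^+/u)^{q(m-1)/2},\qquad1\le q\le1+1/m.\tag{S14}$$

The exponent is less than $m/2$. By Eq. (S13), the right side has bounded mean given $\mathcal F_u$.

Declare a link good if $u$ is calm and $J_e\rho_e\le c_1$.

*Bad links.* Given the history, the gap $y_s$ has mean $(1+O(\Delta_s))/s$ and $L^p$ norm $O_p(1/s)$. Lemma 4 and the maximal inequality for sums of independent variables show that $\sup_{t\le n}|a_t-\log(n/t)|$ is bounded in every $L^p$. With Eq. (S13), this gives $\|\ell_e\|_p\le C_p\log(2u)$ for links leaving $u$.

Nodes that are not calm contribute at most $\sum_uCue^{-cu}\log(2u)\le C$ to the mean of Eq. (S2). On a bad link from a calm node, $J_e\rho_e>c_1$, so

$$J_e\le CX_u^{2+\sigma}\rho_e^{1+\sigma}.$$

By Lemma 5 and Eq. (S14), the right side, restricted to calm $u$, has norm at most $Cu^{-1-\sigma/2}$ in $L^{(2+2\sigma)/(2+\sigma)}$. Hölder's inequality gives

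$$E\sum_{\rm bad}J_e\ell_e\le C.\tag{S15}$$

*The other terms.* After averaging over gaps, they are at most $C\sum_{t\le n}\xi_t/t$, where

$$\xi_t=1+t\Delta_t^2+tX_t^2(t^+/t)^{(m-1)/2}.$$

This sequence is tame and bounded in $L^{1+\sigma}$.

For a large integer $B$, put $\xi'_t=\min(\xi_t,B)1_{t^+\le Bt}$. It is $\mathcal F_{Bt}$-measurable, and $\sup_tE(\xi_t-\xi'_t)\to0$ as $B\to\infty$. The variables $\xi'_t-E[\xi'_t\mid\mathcal F_{\lceil t/B\rceil}]$ are bounded, and they are orthogonal when their indices differ by a factor exceeding $B^2$. Their sum with weights $1/t$ thus has variance $O_B(\log n)$.

By tameness, the conditional means exceed a constant independent of $B$ by at most $C(1/B+1/t)^c$ in expectation. Letting $n\to\infty$ and then $B\to\infty$ gives

$$E\Big(\sum_{t\le n}\xi_t/t-C\log n\Big)_+=o(\log n).$$

The right side of Eq. (S2) is a conditional expectation given $G$. Jensen's inequality and Eq. (S15) give $E(\log(I/W)-C\log n)_+=o(\log n)$. Hence $P'(I/W>n^{C+1})\to0$, uniformly in $\gamma\le\gamma_0$. This proves Theorem 1(b). $\square$

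## HARD NETWORKS

We now prove Theorem 2. Notation introduced here is local to this section, and constants depend on $m$ and $\gamma$. Put $b=m(1-2^{-\gamma})-1>0$.

### The construction

A set of vertices in a digraph is *closed* if no arc leaves it. Deciding whether a digraph on $k$ vertices has a closed set of size $k/2$ is NP-hard, by a reduction familiar from scheduling [17].

To recall it, take a graph with $E\ge\binom q2$ edges. Replace each vertex by a directed cycle of length $E+1$, and each edge by a vertex with arcs to the cycles of its endpoints. A closed set of size $j=q(E+1)+\binom q2$ exists exactly when the graph has a $q$-clique. If this digraph has $k_0$ vertices, add cycles of lengths $3k_0$ and $2k_0+2j$, with an arc from the second to the first. A closed half must then consist of the first new cycle and a closed set of size $j$.

Given a digraph on $\{1,\dots,k\}$ with $k$ large, set

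$$h=k^{-3},\quad\tau=k^{-9},\quad M=k^{21},\quad L=k^{\lceil30/(1-\gamma)\rceil},\quad N=ML^{\lceil2+1/b\rceil},$$

$$\kappa=\frac{(m-1)(1+b)^2}{2m},\quad K_0=\frac{2b^2}{(1+b)(1+2b)},\quad\Theta=\frac{\kappa K_0L}M,\quad L'=\lfloor bL-k\Theta\rfloor.$$

Attach to the root a path of $N$ nodes, the *spine*, and $k$ paths of $L'$ nodes, the *chains*. Each of these nodes sends all $m$ edges to its predecessor. The last node of chain $i$ is *pivot* $i$. Give each pivot $L$ *light* children, each sending all its edges to that pivot.

We impose further order constraints by redirecting a single edge of certain nodes.

- Pivot $i$ sends an edge to spine node $\lfloor e^{-h}ML\rfloor$.
- Spine node $\lceil e^hML\rceil+i$ sends an edge to pivot $i$.
- For each arc $i\to j$, node $L'-i$ of chain $j$ sends an edge to node $\lfloor(1-10\tau)L'\rfloor$ of chain $i$.

The parent relation is acyclic, so $P(G)>0$, and $n=k^{O(1)}$. Call an error in a logarithm *negligible* if it is $o(\Theta h^2)$. Note that $\Theta h^2\asymp Lk^{-27}\ge k^3$.

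### The sum over histories

Up to an explicit factor and a factor $n^{O(1)}$, $P(G,H)$ equals $\prod_tZ(S_t)^{-m}$. Let $l_t$ count the light nodes among the first $t$ non-root nodes. The total weight at that point is

$$f(2m)\big[t-(1-2^{-\gamma})l_t\big]+O(k^2+kL^\gamma).$$

The error term changes the log weight by $O((k^2+kL^\gamma)\log n)$, which is negligible.

No light node arrives before time $ML/2$. Hence $l_t/t=o(1)$, and $\sum_t(l_t/t)^3=O(k^3L/M^2)$ is negligible. Expanding logarithms to second order, the weight of a history is proportional, up to negligible error, to

$$\prod_t\frac1{t-(1+b)l_t}\;\exp\Big(-\kappa\sum_t\frac{l_t^2}{t^2}\Big).\tag{S16}$$

Give the non-root nodes positions $x_v\in(0,1)$ that increase along the history. The product in Eq. (S16) is the integral of $\prod_{\rm light}x_v^{-1-b}$ over these positions.

Treat the redirected edges as an indicator function, and write the pivot positions as $x_i=x_0e^{s_i}$, with $x_0=ML/N$. Given $s$, the other positions are independent samples, sorted along each path:

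- uniform on $(0,1)$ for the spine;
- uniform on $(0,x_i)$ for chain $i$;
- of density proportional to $x^{-1-b}$ on $(x_i,1)$ for the light children of pivot $i$.

The sum of Eq. (S16) over histories is therefore proportional to

$$\int\prod_ie^{-(bL-L')s_i}(1-x_i^b)^L\;E_s\Big[1_{\rm constraints}\,e^{-\kappa\sum_tl_t^2/t^2}\Big]\,ds.\tag{S17}$$

Here $bL-L'=k\Theta+O(1)$ and $x_0^b\le1/L$.

If $\max|s_i|>1$, Chernoff's bound shows that the spine constraints have probability at most $e^{-cML\max|s_i|}$. For $\max|s_i|\le1$, call the sample *regular* if two conditions hold. First, each chain and each light family has empirical distribution function within $\tau$ of its law. Second, the number of spine points below $x$ is $(1\pm\tau)Nx$ for all $x\ge x_0/e$.

The Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities bound the probability of irregularity by $e^{-c\tau^2L}$. Since $\tau^2L\gg k^2\Theta$, large $s$ and irregular samples together contribute at most $e^{-c\tau^2L}$ to Eq. (S17).

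For a regular sample, the constraints hold if $|s_i|\le h-4\tau$ for all $i$ and $s_i\le s_j+\tau$ for all arcs $i\to j$. Conversely, they imply

$$|s_i|\le h+C\tau,\qquad s_i\le s_j+C\tau\quad\text{for }i\to j.\tag{S18}$$

In a regular sample, a light node $v$ arrives at time $t_v=Nx_v(1+O(\tau))$. Expand $l_t^2$ as a sum over ordered pairs of light nodes. Summing over $t$, a pair contributes $1/\max(t_v,t_{v'})+O(\tau/ML)$. Regularity then gives

$$\sum_t\frac{l_t^2}{t^2}=\frac LM\Big[\sum_{i,j}\mathcal K(s_i,s_j)+O(k^2\tau)\Big],$$

where, for $s\le s'$,

$$\mathcal K(s,s')=\int_{e^{s'}}^\infty\Big(1-\frac{e^{bs}}{u^b}\Big)\Big(1-\frac{e^{bs'}}{u^b}\Big)\frac{du}{u^2}=K_0e^{-s'}\Big[1+\frac{1-e^{-b(s'-s)}}{2b}\Big],$$

and $\mathcal K$ is symmetric. For $s,s'=O(h)$,

$$\frac{\mathcal K(s,s')}{K_0}=1-\frac{s+s'}2+\frac{ss'}2-\frac b4(s-s')^2+O(h^3).$$

Our choice of $L'$ cancels the linear terms. With $s=hz$, the logarithm of the integrand in Eq. (S17), on regular samples that meet the constraints, is

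$$-\Theta k^2+\tfrac12\Theta h^2\,[F(z)+o(1)],\qquad F(z)=bk\sum_iz_i^2-(1+b)\Big(\sum_iz_i\Big)^2.\tag{S19}$$

Thus the likelihood favors sending half the pivots to each end of their allowed interval.

### Proof of Theorem 2

Under Eq. (S18), $|z_i|\le1+O(k^{-6})$, so $F(z)\le bk^2+o(1)$. Suppose that $F(z)>bk^2-1/4$. Then $\sum_i|1-|z_i||=O(1/k)$ and $|\sum_iz_i|\le1/2+o(1)$. The signs of the $z_i$ must therefore sum to zero. By Eq. (S18), the set $\{i:z_i>0\}$ is closed.

Conversely, suppose a closed half exists. Take $s_i\in\pm(h-5\tau)+[0,\tau]$, with the plus sign on that half. On this box, regular samples meet all constraints and $F=bk^2-o(1)$. The logarithm of its volume $\tau^k$ is negligible.

The logarithm of Eq. (S17) is thus

$$-\Theta k^2+\tfrac12\Theta h^2\,[bk^2+o(1)]$$

if there is a closed half. Otherwise it is smaller by at least $(1/8-o(1))\Theta h^2$. The factors of proportionality in Eqs. (S16) and (S17) do not depend on the arcs. We can therefore decide which case holds by comparing with the network built from the digraph with no arcs. Since $\Theta h^2\ge n^{c'}$ for some $c'>0$, approximation within $\exp(n^c)$ is NP-hard for $c<c'$.

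Finally, if a closed half exists, the same estimates put all but $o(1)$ of the posterior mass on regular samples with $F(z)>bk^2-1/4$. In such a history, the pivots that arrive after spine node $ML$ form a closed half. A polynomial-time sampler with total variation error $1/2$ would find one with probability at least $1/2-o(1)$, giving $\mathrm{NP}=\mathrm{RP}$. $\square$
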